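\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title[Two-sided sampling in pseudoinverse-free methods]{On two-sided sampling in pseudoinverse-free randomized methods: Lower bounds and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The framework of Han and Xie solves $Ax=b$ by a heavy ball iteration built on an unbiased estimate $T_1T_2^\top A^\top S_1S_2^\top$ of $A^\top/\|A\|_F^2$, where $S_1,S_2$ have $p$ columns and $T_1,T_2$ have $s$ columns. We ask how fast it can converge in mean square, on a consistent system and with constant parameters, when the distribution of the four matrices is optimized. If the row and column samplings are \emph{independent}, we find the optimal convergence factor exactly, for every matrix, stepsize and momentum. For $\max\{p,s\}\le\|A\|_*/(2\|A\|_2)$, the best iteration complexity is within a factor $6$ of $\|A\|_*^2/(ps\,\smin^2(A))$, where $\|A\|_*$ is the nuclear norm. If the four matrices are coupled arbitrarily, but the method is \emph{oblivious} to the singular vectors, then the complexity for the worst singular vectors is at least of order $r\|A\|_F^2/(ps\,\smin^2(A))$. Here $r$ is the rank of $A$, and we require $\max\{p,s\}\le cr/\log r$ for an absolute constant $c$. Gaussian sampling attains this order in a range that includes $ps\le r$.
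\end{abstract}

\maketitle

\section{Introduction}

Randomized iterative solvers work with a small random part of the coefficient matrix at each step. A smaller part makes a step cheaper but increases the number of steps. This paper studies that trade-off when the matrix is sampled from both sides.

Consider a consistent linear system
\begin{equation}\label{prob}
Ax=b,\qquad A\in\R^{m\times n},\quad \operatorname{rank}(A)=r\ge1.
\end{equation}
The \emph{randomized Kaczmarz} (RK) method uses one equation per step. Strohmer and Vershynin \cite{SV} proved that its mean-square error contracts by the factor $1-\smin^2(A)/\|A\|_F^2$. Its block versions of sketch-and-project type \cite{GR} apply a pseudoinverse in every iteration. To avoid this, Han and Xie \cite{HX}, extending a scheme of Du and Sun \cite{DS}, introduced the \emph{pseudoinverse-free randomized method with momentum} (mPFR),
\begin{equation}\label{mpfr}
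x^{k+1}=x^k-\alpha T_1T_2^\top A^\top S_1S_2^\top(Ax^k-b)+\omega(x^k-x^{k-1}),\qquad x^1=x^0 .
\end{equation}
Here $\alpha>0$ is the stepsize and $\omega\ge0$ is Polyak's momentum parameter \cite{Polyak}. The matrices $S_1,S_2\in\R^{m\times p}$ and $T_1,T_2\in\R^{n\times s}$ are redrawn at each step, subject to an unbiasedness condition. They may be different from one another, dependent on one another, and adapted to $A$.

\textbf{The cost of sampling both sides.}
Most of the methods derived in \cite{HX} sample only the rows or only the columns. The guarantees for the two-sided ones are weaker. For example, the doubly stochastic Gauss--Seidel (DSGS) method \cite{RHRL} has the factor $1-\smin^2(A)/(n\|A\|_F^2)$ when $r=n$. Moreover, the acceleration proved in \cite{HX} concerns the expected iterate and not the mean-square error. One may hope that a better choice of the four matrices, helped by momentum, removes the extra factor $n$. We determine how much can be gained in two large classes of distributions.

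\subsection{Our contribution}
Let $\rho$ be the asymptotic mean-square convergence factor of \eqref{mpfr}. We call $1/(1-\rho)$ the iteration complexity, taken to be infinite if $\rho\ge1$. Throughout, $\alpha$ and $\omega$ are constant and $1\le p,s\le r$.
\begin{itemize}
\item[1.] We compute the minimum of $\rho$ over all distributions in which $(S_1,S_2)$ is independent of $(T_1,T_2)$. The formula is exact for every $A,p,s,\alpha,\omega$, and the minimum is attained with $S_1=S_2$ and $T_1=T_2$ (Theorem \ref{thm:exact}).
\item[2.] We optimize this formula over $\alpha$ and $\omega$, up to absolute constants (Theorem \ref{thm:tuned}). For $\max\{p,s\}\le\|A\|_*/(2\|A\|_2)$ the best complexity has order $\|A\|_*^2/(ps\,\smin^2(A))$, and momentum improves it by a factor of at most $6$ (Theorem \ref{thm:nuclear}).
\item[3.] We then allow any dependence among the four matrices, but require one distribution and one pair $(\alpha,\omega)$ to serve all matrices with given singular values. For $\max\{p,s\}\le cr/\log r$, the worst-case complexity is at least of order $r\|A\|_F^2/(ps\,\smin^2(A))$ (Theorem \ref{thm:obl}). A doubly Gaussian method matches the bound of that theorem when $ps\le r\|A\|_F^4/\|A^\top A\|_F^2$ (Theorem \ref{thm:gauss}).
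\end{itemize}
Both lower bounds can fail for distributions that are coupled and also adapted to $A$; see Section \ref{sec:one}.

\subsection{Related work}
Linear mean-square convergence of the stochastic heavy ball method on linear systems was proved by Loizou and Richt\'arik \cite{LR}. Acceleration with minibatches was established in \cite{BCW,LCPP} and, for general batch sizes, by Garg and Derezi\'nski \cite{GD}. On the negative side, Kidambi et al.\ \cite{KNJK} gave two-dimensional problems on which momentum gains only a constant factor. Morwani et al.\ \cite{MMNK} treated Gaussian minibatches with arbitrary covariance. In our notation their lower bound on the complexity has order $\|A\|_2/\smin(A)+\|A\|_F^2/(p\,\smin^2(A))$. These lower bounds concern specific one-sided distributions. Ours hold over whole classes of two-sided distributions, and the sampling term in Theorem \ref{thm:obl} is larger by the factor $r/s$.

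Unbiased low-rank approximations of minimum variance were found by Benzing et al.\ \cite{BGMMS} and by Barnes et al.\ \cite{BCH}. We take from \cite{BCH} the idea of sampling singular directions with prescribed inclusion probabilities. Optimal instance-independent projectors for a single estimate are studied in \cite{LRZCP}. The closest work known to us is that of Liu \cite{Liu} on the stability and the optimal distribution of unbiased low-rank approximations in repeated matrix-vector multiplication. Our Lemma \ref{lem:rank} is a form of the rank--moment bound used there. Our setting adds a second sketch and a momentum term.

A large variance in one step does not by itself force slow convergence. The noise matrices in \eqref{mpfr} are not symmetric, so they could be large and yet nearly nilpotent in a basis that depends on $A$. Excluding this possibility is the main task in both lower bounds.

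\subsection{Organization}
Section 2 fixes the notation and lists the known results that we use. Sections 3 and 4 state the results for independent and oblivious sampling. Section 5 discusses special cases, and Section 6 contains some open questions. The proofs are given in the Appendix.

\section{Notation and preliminaries}

We write $A=U\Sigma V^\top$ for the thin singular value decomposition, with $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ and $\sigma_1\ge\dots\ge\sigma_r=\smin(A)>0$. We put
\[
\|A\|_*=\sum_{i=1}^r\sigma_i,\qquad \kappa=\frac{\sigma_1}{\sigma_r},\qquad \lambda_i=\frac{\sigma_i^2}{\|A\|_F^2},\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_r).
\]
Thus $\Tr\Lambda=1$. The set of real $m\times n$ matrices with the same singular values as $A$ is $\mathcal O(A)$. We use $\circ$ for the entrywise product, $\preceq$ for the Loewner order, $B^*$ for the conjugate transpose, and $[r]$ for $\{1,\dots,r\}$. The columns of $U$ indexed by $\mathcal R$ form $U_{:\mathcal R}$. We abbreviate
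\[
P=T_1T_2^\top,\qquad Q=S_1S_2^\top .
\]

The following is the standing assumption of \cite{HX}, with fixed sizes and finite second moments.

\begin{assumption}\label{ass}
The integers $p,s$ lie in $[r]$. The quadruples $(S_1,S_2,T_1,T_2)$ used at different steps are independent draws from a distribution $\D$. The variables $\|P\|_F$, $\|Q\|_F$ and $\|P\|_F\|Q\|_F$ are square integrable, and
\begin{equation}\label{unb}
\E[PA^\top Q]=A^\top/\|A\|_F^2 .
\end{equation}
\end{assumption}

\begin{definition}
Such a $\D$ is a \emph{sampling of size $(p,s)$}. It is \emph{independent} if $(S_1,S_2)$ is independent of $(T_1,T_2)$. It is \emph{oblivious} if \eqref{unb} holds with $A$ replaced by every matrix in $\mathcal O(A)$. The \emph{convergence factor} $\rho(A,\D,\alpha,\omega)$ is the infimum of the numbers $q>0$ for which there is a constant $C_q$ with
\[
\E\|Ax^k-b\|_2^2\le C_q\,q^k\|Ax^0-b\|_2^2\qquad\text{for all $k$ and all $x^0$.}
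\]
\end{definition}

The factor does not depend on the consistent right-hand side $b$. It is unchanged if the residual is replaced by the distance to the solution set.

Besides the Schur product theorem, we use the following known facts.

\begin{lemma}\label{lem:known}
\begin{itemize}
\item[(i)] (Oppenheim; \cite[Section 7.8]{HJ}) If $\Gamma,R\succeq0$, then $\det(\Gamma\circ R)\ge\det(R)\prod_i\Gamma_{ii}$.
\item[(ii)] (Horn; \cite[Chapter 9]{MOA}) For square matrices $B,C$ and every $k$, we have $\prod_{i\le k}\sigma_i(BC)\le\prod_{i\le k}\sigma_i(B)\sigma_i(C)$.
\item[(iii)] (\cite[Chapters 2 and 5]{MOA}) Let $x,y\in\R^r$. If for every $k$ the sum of the $k$ largest entries of $x$ is at most that of $y$, then $x\le My$ entrywise for some doubly stochastic $M$.
\item[(iv)] (\cite[Corollary 5.35]{Ver}) Let $G$ be a real standard Gaussian $a\times d$ matrix, $a\ge d$, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, its $d$ singular values lie in $[\sqrt a-\sqrt d-t,\sqrt a+\sqrt d+t]$.
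\item[(v)] (\cite[Lemma 2.1]{HX}) For $G$ as in (iv) and $X\succeq0$, we have $\E[GG^\top XGG^\top]=(d^2+d)X+d\Tr(X)I$.
\end{itemize}
\end{lemma}

\section{Independent row and column sampling}

In this section the distribution may depend on $A$ in any way.

\subsection{The optimal convergence factor}
Fix $\alpha>0$ and $\omega\ge0$, and let
\[
\rho_0=\max\big\{|z|^2:\ z^2-(1+\omega-\alpha\lambda_i)z+\omega=0\ \text{for some } i\in[r]\big\}.
\]
This is the convergence factor of the expected iterates. For $q>\rho_0$ and $i\in[r]$ define
\begin{equation}\label{gpi}
g_i(q)=\frac{\alpha^2\lambda_i^2\,q(q+\omega)}{(q-\omega)\big[(q+\omega)^2-q(1+\omega-\alpha\lambda_i)^2\big]},\qquad
\pi_i(q)=\frac{g_i(q)}{1+g_i(q)} .
\end{equation}
The number $\pi_i(q)$ is the threshold probability with which the $i$-th singular direction must be updated for its error to decay like $q^k$. The vectors of probabilities that two independent samplings can supply form the set
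\[
\mathcal F_{p,s}=\Big\{c\in[0,1]^r:\ c_i\le u_iv_i\ \text{for some } u,v\in[0,1]^r \text{ with } \sum_iu_i\le p,\ \sum_iv_i\le s\Big\}.
\]

\begin{theorem}\label{thm:exact}
For every $A$, all $p,s\in[r]$, and all $\alpha>0$ and $\omega\ge0$,
\[
\min_{\D}\ \rho(A,\D,\alpha,\omega)=\inf\big\{q>\rho_0:\ (\pi_1(q),\dots,\pi_r(q))\in\mathcal F_{p,s}\big\},
\]
where $\D$ ranges over the independent samplings of size $(p,s)$. The minimum is attained by a sampling with $S_1=S_2$ and $T_1=T_2$.
\end{theorem}

So in this class four sampling matrices achieve no more than two.

\subsection{Optimal parameters and the nuclear norm}
Let $\tau_{p,s}$ be the least $\tau\ge0$ for which $(\lambda_i/(\lambda_i+\tau))_{i\in[r]}$ belongs to $\mathcal F_{p,s}$.

\begin{theorem}\label{thm:tuned}
Put $\delta=\min\{1/\kappa,\ \lambda_r/\tau_{p,s}\}$, with $\lambda_r/0=\infty$. Then
\[
1-4\delta\ \le\ \inf_{\D,\alpha,\omega}\rho(A,\D,\alpha,\omega)\ \le\ 1-\delta/8,
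\]
where $\D$ ranges over the independent samplings of size $(p,s)$.
\end{theorem}

For narrow sampling matrices the answer has a closed form.

\begin{theorem}\label{thm:nuclear}
Suppose that $\max\{p,s\}\le\|A\|_*/(2\|A\|_2)$. Every independent sampling of size $(p,s)$ satisfies
\[
\rho(A,\D,\alpha,\omega)\ge1-\frac{6\,ps\,\smin^2(A)}{\|A\|_*^2}\qquad\text{for all }\alpha>0,\ \omega\ge0 .
\]
Some independent sampling of size $(p,s)$ has $\rho=1-ps\,\smin^2(A)/\|A\|_*^2$ with $\omega=0$ and a suitable $\alpha$.
\end{theorem}

\begin{remark}
The extremal samplings are built from the singular vectors of $A$. They show that the bounds are sharp, and we do not propose them as algorithms. The next section measures what is lost when the singular vectors are unknown.
\end{remark}

\section{Oblivious sampling}

We now drop the independence. The distribution and the parameters may depend on the singular values, but they must be fixed before the singular vectors are chosen. Put
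\[
\delta_{p,s}(A)=\min\Big\{\frac1\kappa,\ \frac{ps\,\smin^2(A)}{r\|A\|_F^2}\Big\}.
\]

\begin{theorem}\label{thm:obl}
There are absolute constants $c,C>0$ with the following property. Let $r\ge2$ and $\max\{p,s\}\le cr/\log r$. For every oblivious sampling $\D$ of size $(p,s)$ and all $\alpha>0$ and $\omega\ge0$,
\[
\sup_{B\in\mathcal O(A)}\rho(B,\D,\alpha,\omega)\ \ge\ 1-C\,\delta_{p,s}(A).
\]
\end{theorem}

No condition is placed on the singular values.

\begin{remark}
The estimate of $A^\top$ in one step is determined by the $ps$ entries of $T_2^\top A^\top S_1$. Under the hypotheses of Theorem \ref{thm:obl}, the number of such entries times the worst-case complexity is at least of order $r\|A\|_F^2/\smin^2(A)$, whatever the block shape. For a dense matrix of full column rank, this equals the number $n$ of entries in a row times the classical complexity bound for RK.
\end{remark}

\section{Special cases and an optimal oblivious method}

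Table \ref{tab} summarizes the case $p=s=1$.

\begin{table}[ht]
\centering
\caption{Iteration complexity for $p=s=1$. The second row assumes $\|A\|_*\ge2\|A\|_2$. The third assumes that $r$ is large and takes the worst case over $\mathcal O(A)$.}\label{tab}
\begin{tabular}{lll}
\hline
Sampling & Complexity & Source\\
\hline
coupled and adapted to $A$ (RK) & $O(\|A\|_F^2/\smin^2(A))$ & \cite{SV}\\
best independent & $\Theta(\|A\|_*^2/\smin^2(A))$ & Theorem \ref{thm:nuclear}\\
best oblivious & $\Theta(r\|A\|_F^2/\smin^2(A))$ & Theorems \ref{thm:obl} and \ref{thm:gauss}\\
\hline
\end{tabular}
\end{table}

\subsection{One-sided methods as coupled samplings}\label{sec:one}
Take a method with $T_1=T_2=I$. Its iterates do not change if we replace $T_1=T_2$ by $p$ orthonormal columns whose span contains the range of $A^\top S_1$. In this way RK becomes a sampling of size $(1,1)$. The block Gaussian Kaczmarz method becomes a sampling of size $(p,p)$, and for a suitable $\alpha$ it satisfies \cite[Section 5.6]{HX}
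\[
\rho\le1-\frac{p\,\smin^2(A)}{(p+1)\|A\|_2^2+\|A\|_F^2}.
\]
For an orthogonal $n\times n$ matrix this gives complexity $O(n/p)$, whereas Theorems \ref{thm:nuclear} and \ref{thm:obl} give $\Omega(n^2/p^2)$ in their ranges. Hence the first theorem needs independence and the second needs obliviousness.

\subsection{Doubly Gaussian sampling with momentum}
Let $S\in\R^{m\times p}$ and $T\in\R^{n\times s}$ be independent standard Gaussian matrices. Take $S_1=S_2=S/(\sqrt p\,\|A\|_F)$ and $T_1=T_2=T/\sqrt s$. This oblivious sampling $\D_G$ combines the two block Gaussian methods of \cite{HX}, and \eqref{mpfr} becomes
\[
x^{k+1}=x^k-\frac{\alpha}{ps\|A\|_F^2}\,TT^\top A^\top SS^\top(Ax^k-b)+\omega(x^k-x^{k-1}).
\]

\begin{theorem}\label{thm:gauss}
Suppose that $ps\le r\|A\|_F^4/\|A^\top A\|_F^2$, which holds in particular if $ps\le r$. Put $\theta=\delta_{p,s}(A)/100$, $\alpha=\theta^2/\lambda_r$ and $\omega=(1-\theta)^2$. Then $\rho(B,\D_G,\alpha,\omega)\le1-\theta$ for every $B\in\mathcal O(A)$.
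\end{theorem}

Where Theorems \ref{thm:obl} and \ref{thm:gauss} both apply, no oblivious coupling of the four matrices beats the worst-case complexity of $\D_G$ by more than a constant factor.

\subsection{Doubly stochastic block methods}
Cover the positions of an $m\times n$ matrix by disjoint $p\times s$ submatrices, not necessarily arranged in a grid. Select one of them with fixed positive probabilities, and rescale it so that \eqref{unb} holds. This sampling is oblivious and usually not independent, so it falls under Theorem \ref{thm:obl}. DSGS selects entries with probabilities proportional to $a_{i,j}^2$, so it is not oblivious. Its known guarantee for $r=n$ nevertheless has the order of the last row of Table \ref{tab}.

\subsection{An example}
Let $m=n=r$ and $\sigma_i=i^{-3/4}$. Then $\|A\|_F^2=\Theta(1)$ and $\|A\|_*^2=\Theta(n^{1/2})$. The rows of Table \ref{tab} become $O(n^{3/2})$, $\Theta(n^2)$ and $\Theta(n^{5/2})$. The three classes are therefore separated by polynomial factors on a single spectrum.

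\section{Concluding remarks}

We have found the exact optimal mean-square rate of mPFR under independent sampling. For oblivious sampling we have found the optimal worst-case order in the common range of Theorems \ref{thm:obl} and \ref{thm:gauss}. In both classes, for narrow sampling matrices, the complexity is inversely proportional to the product $ps$.

We do not know the optimal oblivious rate when $\max\{p,s\}>cr/\log r$ or when $ps$ exceeds the bound in Theorem \ref{thm:gauss}. Our results also leave open almost sure rates, parameters that vary with $k$, and other momentum schemes such as Nesterov's.

\begin{thebibliography}{99}
\bibitem{BCH} L. P. Barnes, S. Cameron, and B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647, 2025.
\bibitem{BGMMS} F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, and A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. In \emph{ICML}, 2019.
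\bibitem{BCW} R. Bollapragada, T. Chen, and R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.
\bibitem{Damm} T. Damm. \emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.
\bibitem{DS} K. Du and X.-H. Sun. Pseudoinverse-free randomized block iterative algorithms for consistent and inconsistent linear systems. arXiv:2011.10353, 2020.
\bibitem{GD} S. Garg and M. Derezi\'nski. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.
\bibitem{GR} R. M. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36:1660--1690, 2015.
\bibitem{HX} D. Han and J. Xie. On pseudoinverse-free randomized methods for linear systems: Unified framework and acceleration. arXiv:2208.05437, 2022.
\bibitem{HJ} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.
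\bibitem{KNJK} R. Kidambi, P. Netrapalli, P. Jain, and S. M. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. In \emph{ICLR}, 2018.
\bibitem{LCPP} K. Lee, A. Cheng, E. Paquette, and C. Paquette. Trajectory of mini-batch momentum: Batch size saturation and convergence in high dimensions. In \emph{NeurIPS}, 2022.
\bibitem{LRZCP} Z. Li, T. Ren, Z. Zhang, X. Chen, and Y. Peng. Optimal low-rank stochastic gradient estimation for LLM training. arXiv:2603.20632, 2026.
\bibitem{Liu} K. Liu. Unbiased low-rank approximation for repeated matrix-vector multiplication: Stability and optimal sampling. arXiv:2611.00787, 2026.
\bibitem{LR} N. Loizou and P. Richt\'arik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. \emph{Comput. Optim. Appl.}, 77:653--710, 2020.
\bibitem{MOA} A. W. Marshall, I. Olkin, and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.
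\bibitem{MMNK} D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.
\bibitem{RHRL} M. Razaviyayn, M. Hong, N. Reyhanian, and Z.-Q. Luo. A linearly convergent doubly stochastic Gauss--Seidel algorithm for solving linear equations and a certain class of over-parameterized optimization problems. \emph{Math. Program.}, 176:465--496, 2019.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.
\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\end{thebibliography}

\section{Appendix. Proof of the main results}

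Put $y^k=V^\top(x^k-A^\dagger b)$, so that $Ax^k-b=U\Sigma y^k$. Then $\rho$ is also the mean-square convergence factor of $y^k$, and
\[
y^{k+1}=(1+\omega)y^k-\omega y^{k-1}-\alpha Z_ky^k,\qquad y^1=y^0 .
\]
Here the $Z_k$ are independent copies of
\begin{equation}\label{Z}
Z=Z_TZ_S,\qquad Z_T=V^\top PV,\qquad Z_S=\Sigma U^\top QU\Sigma .
\end{equation}
By \eqref{unb}, $\E Z=\Lambda$. Define the order-preserving linear map
\[
\Phi(X)=\E[(Z-\Lambda)X(Z-\Lambda)^\top]=\E[ZXZ^\top]-\Lambda X\Lambda .
\]
Let $h_0=0$, $h_1=1$ and $h_{j+1}(\lambda)=(1+\omega-\alpha\lambda)h_j(\lambda)-\omega h_{j-1}(\lambda)$. For $q>\rho_0$ define the positive semidefinite matrix $K$ by
\begin{equation}\label{K}
K_{il}=\alpha^2\sum_{j\ge1}q^{-j}h_j(\lambda_i)h_j(\lambda_l).
\end{equation}
Its diagonal is positive, so $K\circ Y\succ0$ whenever $Y\succ0$.

The first lemma is a version of the standard Lyapunov criterion for multiplicative noise; see \cite{Damm}. We include a proof because the initial state is restricted by $y^1=y^0$.

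\begin{lemma}\label{lem:crit}
If $q>\rho$, then $q>\rho_0$ and there is $Y\succ0$ with $\Phi(K\circ Y)\prec Y$. Conversely, if $q>\rho_0$ and such a $Y$ exists, then $\rho\le q$.
\end{lemma}

\begin{proof}
Let $\bar y^k$ solve the recurrence with every $Z_k$ replaced by $\Lambda$. Then
\[
y^k=\bar y^k-\alpha\sum_{j=1}^{k-1}h_{k-j}(\Lambda)(Z_j-\Lambda)y^j .
\]
The vectors $(Z_j-\Lambda)y^j$ are martingale differences. Hence $M_k=\E[y^k(y^k)^\top]$ satisfies
\begin{equation}\label{renew}
M_k=\E[\bar y^k(\bar y^k)^\top]+\alpha^2\sum_{j=1}^{k-1}h_{k-j}(\Lambda)\Phi(M_j)h_{k-j}(\Lambda).
\end{equation}

We first show that $\rho\ge\rho_0$. Let $z_1,z_2$ be the roots, in either order, of the $i$-th polynomial in the definition of $\rho_0$. Neither equals $1$, since $\alpha\lambda_i\ne0$. For $y^0=e_i$ we have $\bar y^{k+1}_i-z_2\bar y^k_i=(1-z_2)z_1^k$. Since $\|\bar y^k\|_2^2\le\E\|y^k\|_2^2$, this gives $|z_1|^2\le\rho$.

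Let $q>\rho$, and take $y^0$ standard Gaussian. The series $X=\sum_{k\ge1}q^{-k}M_k$ converges. By \eqref{renew}, $X=\bar X+K\circ\Phi(X)$, where $\bar X=\sum_{k\ge1}q^{-k}\E[\bar y^k(\bar y^k)^\top]\succeq I/q$. For small $\varepsilon>0$ the matrix $Y=\Phi(X)+\varepsilon I$ therefore satisfies $K\circ Y\preceq X$. Thus $\Phi(K\circ Y)\preceq\Phi(X)\prec Y$.

Conversely, let $\Phi(K\circ Y)\preceq\gamma Y$ with $0\le\gamma<1$, and put $X=K\circ Y\succ0$. Then $K\circ\Phi(X)\preceq\gamma X$. Since $q>\rho_0$, there is $C'$ with $\bar X\preceq C'X$ for all unit vectors $y^0$. By \eqref{renew}, the partial sums $X_l=\sum_{k=1}^lq^{-k}M_k$ satisfy $X_l\preceq\bar X+K\circ\Phi(X_{l-1})$. Induction gives $X_l\preceq C'X/(1-\gamma)$ for all $l$, so $\rho\le q$.
\end{proof}

In the next two lemmas we use the scaled quantities
\[
w=\frac\omega q,\qquad \xi_i=\frac{\alpha\lambda_i}{\sqrt q},\qquad \mu_i=\frac{1+\omega}{\sqrt q}-\xi_i\qquad(i\in[r]).
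\]
The condition $q>\rho_0$ says that the roots of each $z^2-\mu_iz+w$ lie in the open unit disc. Equivalently,
\begin{equation}\label{jury}
w<1\qquad\text{and}\qquad|\mu_i|<1+w\quad\text{for all } i\in[r].
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $q>\rho_0$. All entries of $K$ are positive, and $\lambda_i^2K_{ii}=g_i(q)$. The matrix $\Gamma$ with entries
\[
\Gamma_{il}=\frac{\lambda_i\lambda_lK_{il}}{1+\lambda_i\lambda_lK_{il}}
\]
is positive semidefinite, and $\Gamma_{ii}=\pi_i(q)$.
\end{lemma}

\begin{proof}
Fix $i,l$, and put $a_j=q^{-(j-1)/2}h_j(\lambda_i)$ and $a'_j=q^{-(j-1)/2}h_j(\lambda_l)$. Then $a_0=0$, $a_1=1$ and $a_{j+1}=\mu_ia_j-wa_{j-1}$, and likewise for $a'_j$. Summing over $j\ge1$, let
\[
F=\sum a_ja'_j,\qquad F_+=\sum a_{j+1}a'_j,\qquad F_-=\sum a_ja'_{j+1}.
\]
Then $\lambda_i\lambda_lK_{il}=\xi_i\xi_lF$. The recurrences give
\begin{gather*}
F_+=\mu_iF-wF_-,\qquad F_-=\mu_lF-wF_+,\\
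F-1=(\mu_i\mu_l+w^2)F-w(\mu_iF_++\mu_lF_-).
\end{gather*}
The first two equations yield $F_+\pm F_-=(\mu_i\pm\mu_l)F/(1\pm w)$. Substituting in the third and writing $t=(1-w)/(1+w)$, we obtain
\begin{equation}\label{F}
\frac1F=t\Big[(1+w)^2-\frac{(\mu_i+\mu_l)^2}4\Big]+\frac{(\mu_i-\mu_l)^2}{4t}.
\end{equation}
This is positive by \eqref{jury}. For $i=l$ it gives $\lambda_i^2K_{ii}=g_i(q)$, and hence $\Gamma_{ii}=\pi_i(q)$.

Next, $\Gamma_{il}=\xi_i\xi_l/\Delta_{il}$ with $\Delta_{il}=\xi_i\xi_l+1/F>0$. By \eqref{F}, $\Delta_{il}$ is a symmetric polynomial of degree at most two in $(\xi_i,\xi_l)$. The coefficient of $\xi_i\xi_l$ is
\[
1-\frac t2-\frac1{2t}=-\beta,\qquad \beta=\frac{(1-t)^2}{2t}\ge0 .
\]
So $\Delta_{il}=\phi_i+\phi_l-\beta\xi_i\xi_l$ for some real numbers $\phi_1,\dots,\phi_r$. Following a classical argument of Schoenberg, write
\[
\Gamma_{il}=\int_0^\infty(\xi_ie^{-x\phi_i})(\xi_le^{-x\phi_l})\,e^{x\beta\xi_i\xi_l}\,dx .
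\]
Expanding the last exponential shows that the integrand is a positive semidefinite matrix for each $x$.
\end{proof}

By Lemma \ref{lem:kernel} and \eqref{K}, each $\pi_i(q)$ is strictly decreasing in $q$ and tends to $0$ as $q\to\infty$.

\begin{lemma}\label{lem:scalar}
\begin{itemize}
\item[(a)] If $\rho_0<q<1$, then $1-q\le4/\kappa$ and $g_i(q)\ge(1-q)\lambda_i/(4\lambda_r)$ for all $i$.
\item[(b)] Let $0<\theta\le1/(2\kappa)$, $\alpha=\theta^2/\lambda_r$, $\omega=(1-\theta)^2$ and $q=1-\theta$. Then $q>\rho_0$ and $g_i(q)\le8\theta\lambda_i/\lambda_r$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\xi_\pm=(1\pm\sqrt q)(\sqrt q\pm\omega)/q$. Then $1+w-\mu_i=\xi_i-\xi_-$ and $1+w+\mu_i=\xi_+-\xi_i$. When \eqref{jury} holds, \eqref{F} gives
\begin{equation}\label{g2}
g_i(q)=\frac{\xi_i}{1-w}\cdot\frac{\xi_i}{\xi_i-\xi_-}\cdot\frac{1+w}{1+w+\mu_i}.
\end{equation}

(a) By \eqref{jury} we have $\omega<q$ and $0<\xi_-<\xi_r\le\xi_1<\xi_+$. Hence
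\[
\frac1{\kappa^2}=\frac{\xi_r}{\xi_1}>\frac{1-\sqrt q}{1+\sqrt q}\cdot\frac{\sqrt q-\omega}{\sqrt q+\omega}\ge\Big(\frac{1-\sqrt q}{1+\sqrt q}\Big)^2\ge\Big(\frac{1-q}4\Big)^2 .
\]
In \eqref{g2}, the second factor is at least $1$ and the third is at least $1/2$. The first is at least
\[
\frac{\lambda_i}{\lambda_r}\cdot\frac{\xi_-}{1-w}=\frac{\lambda_i}{\lambda_r}(1-\sqrt q)\frac{\sqrt q-\omega}{q-\omega}\ge\frac{\lambda_i}{\lambda_r}\cdot\frac{1-q}2 .
\]

(b) Here $w=q\ge1/2$ and $\xi_r=\theta^2/\sqrt q$. Therefore
\[
\xi_-=\frac{(1-\sqrt q)(1-q^{3/2})}{\sqrt q}=\Big(1-\frac{\sqrt q}{(1+\sqrt q)^2}\Big)\xi_r\le\frac45\,\xi_r .
\]
Also $\mu_i\ge0$, because $\alpha\lambda_1=\theta^2\kappa^2\le1$. So \eqref{jury} holds, and \eqref{g2} gives $g_i(q)\le5\xi_i/\theta\le5\sqrt2\,\theta\lambda_i/\lambda_r$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:exact}, \ref{thm:tuned}, and \ref{thm:nuclear}}

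We need two more lemmas. The first is the rank--moment bound; compare \cite{Liu}.

\begin{lemma}\label{lem:rank}
Let $W$ be a random square matrix of rank at most $d$. Let $X,R\succ0$ satisfy $\E[WXW^\top]\preceq R$. Then $B=R^{-1/2}(\E W)X^{1/2}$ satisfies $\|B\|_2\le1$ and $\|B\|_F^2\le d$.
\end{lemma}

\begin{proof}
Put $G=R^{-1/2}WX^{1/2}$. Then $BB^\top\preceq\E[GG^\top]\preceq I$. Since $B^\top G$ has rank at most $d$,
\[
\|B\|_F^2=\E\Tr(B^\top G)\le\sqrt d\,\big(\E\|B^\top G\|_F^2\big)^{1/2}\le\sqrt d\,\|B\|_F.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:maj}
Let $R\succ0$ and $\Gamma\succeq0$, and let $\chi_1\ge\dots\ge\chi_r$ be the eigenvalues of $R^{-1}(\Gamma\circ R)$. Then $\chi_1\cdots\chi_k\ge\prod_{i\in J}\Gamma_{ii}$ for every $J\subseteq[r]$ with $|J|=k$.
\end{lemma}

\begin{proof}
Restrict the quotient $x^\top(\Gamma\circ R)x/x^\top Rx$ to vectors supported on $J$. By the Courant--Fischer theorem, the $i$-th largest eigenvalue of $R_{JJ}^{-1}(\Gamma_{JJ}\circ R_{JJ})$ is at most $\chi_i$. These $k$ eigenvalues are nonnegative, and their product is at least $\prod_{i\in J}\Gamma_{ii}$ by Lemma \ref{lem:known}(i).
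\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $\pi(q)=(\pi_i(q))_{i\in[r]}$, and let $\rho_*$ be the infimum in the statement. It is finite because $\pi(q)\to0$.

\emph{Lower bound.} Let $\D$ be independent and let $q>\rho(A,\D,\alpha,\omega)$. We show that $\pi(q)\in\mathcal F_{p,s}$. Take $Y$ from Lemma \ref{lem:crit}, and put $X=K\circ Y$ and $R=Y+\Lambda X\Lambda$. Since $R_{il}=(1+\lambda_i\lambda_lK_{il})Y_{il}$, we have
\[
\Lambda X\Lambda=\Gamma\circ R,\qquad \E[ZXZ^\top]=\Phi(X)+\Lambda X\Lambda\preceq R .
\]
By independence, $(\E Z_T)(\E Z_S)=\Lambda$, so both means are invertible. Hence $X'=\E[Z_SXZ_S^\top]$ is positive definite. Independence also gives $\E[Z_TX'Z_T^\top]=\E[ZXZ^\top]\preceq R$. Put
\[
B_S=(X')^{-1/2}(\E Z_S)X^{1/2},\qquad B_T=R^{-1/2}(\E Z_T)(X')^{1/2}.
\]
Let $u'$ and $v'$ list the squared singular values of $B_S$ and $B_T$ in decreasing order. The ranks of $Z_S$ and $Z_T$ are at most $p$ and $s$. So Lemma \ref{lem:rank} gives $u',v'\in(0,1]^r$, $\sum u'_i\le p$ and $\sum v'_i\le s$.

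The squared singular values of $B_TB_S=R^{-1/2}\Lambda X^{1/2}$ are the eigenvalues $\chi_i$ of $R^{-1}(\Gamma\circ R)$. By Lemmas \ref{lem:kernel}, \ref{lem:maj} and \ref{lem:known}(ii),
\[
\prod_{i\in J}\pi_i(q)\le\prod_{i\le|J|}\chi_i\le\prod_{i\le|J|}u'_iv'_i\qquad\text{for every }J\subseteq[r].
\]
By Lemma \ref{lem:known}(iii), there is a doubly stochastic $M$ with $\log\pi(q)\le M(\log u'+\log v')$ entrywise. Put $u=Mu'$ and $v=Mv'$. These vectors lie in $(0,1]^r$ and have the same sums as $u'$ and $v'$. Concavity of the logarithm gives $\pi_i(q)\le u_iv_i$. Thus $\pi(q)\in\mathcal F_{p,s}$, and letting $q\downarrow\rho$ gives $\rho\ge\rho_*$.

\emph{Attainment.} The set $\mathcal F_{p,s}$ is compact and closed under decreasing the entries. It therefore contains $\pi(q)$ for all $q>\rho_*$, and also the limit as $q\downarrow\rho_*$. So there are $u,v\in(0,1]^r$ with $u_iv_i>\pi_i(q)$ for all $q>\rho_*$. After increasing some entries we may assume $\sum u_i=p$ and $\sum v_i=s$.

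Such a vector $u$ is a convex combination of indicator vectors of $p$-element sets, and similarly for $v$. Hence there are independent random sets $\mathcal R,\mathcal L\subseteq[r]$ of sizes $p$ and $s$, which contain $i$ with probabilities $u_i$ and $v_i$. Take
\begin{equation}\label{opt}
S_1=S_2=\frac{U_{:\mathcal R}\diag(u_i^{-1/2})_{i\in\mathcal R}}{\|A\|_F},\qquad T_1=T_2=V_{:\mathcal L}\diag(v_i^{-1/2})_{i\in\mathcal L}.
\end{equation}
Then $\E Q=UU^\top/\|A\|_F^2$ and $\E P=VV^\top$, so \eqref{unb} holds. The matrix $Z$ is diagonal, with $Z_{ii}=\lambda_i/(u_iv_i)$ for $i\in\mathcal R\cap\mathcal L$ and $Z_{ii}=0$ otherwise. For every $q>\rho_*$,
\[
\Phi(K\circ I)=\diag\Big(g_i(q)\Big(\frac1{u_iv_i}-1\Big)\Big)\prec I .
\]
Lemma \ref{lem:crit} gives $\rho\le\rho_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tuned}]
Let $\D$ be independent and $\rho<q<1$; if $\rho\ge1$ there is nothing to prove. Put $\tau=4\lambda_r/(1-q)$. By Lemma \ref{lem:scalar}(a), $1-q\le4/\kappa$ and $\pi_i(q)\ge\lambda_i/(\lambda_i+\tau)$. Since $\pi(q)\in\mathcal F_{p,s}$, we get $\tau\ge\tau_{p,s}$. Thus $1-q\le4\delta$.

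For the upper bound, apply Lemma \ref{lem:scalar}(b) with $\theta=\delta/8$. It gives $\tau_{p,s}\,g_i(1-\theta)\le\lambda_i$, so $\pi_i(1-\theta)\le\lambda_i/(\lambda_i+\tau_{p,s})$. Hence $\pi(1-\theta)\in\mathcal F_{p,s}$, and Theorem \ref{thm:exact} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nuclear}]
By the Cauchy--Schwarz inequality, every $c\in\mathcal F_{p,s}$ satisfies $\sum_i\sqrt{c_i}\le\sqrt{ps}$. Put $\eta=\sum_i\sqrt{\lambda_i}=\|A\|_*/\|A\|_F$. Taking $c_i=\lambda_i/(\lambda_i+\tau_{p,s})$ gives $\eta^2\le ps(\lambda_1+\tau_{p,s})$. The hypothesis implies $ps\lambda_1\le\eta^2/4$, so $\tau_{p,s}\ge3\eta^2/(4ps)$. By Theorem \ref{thm:tuned},
\[
1-\rho\le\frac{16}3\cdot\frac{ps\lambda_r}{\eta^2}\le\frac{6\,ps\,\sigma_r^2}{\|A\|_*^2}.
\]

For the second claim, use \eqref{opt} with $u_i=p\sigma_i/\|A\|_*$, $v_i=s\sigma_i/\|A\|_*$, $\alpha=ps/\eta^2$ and $\omega=0$. Then $\alpha\lambda_i=u_iv_i$. So each step sets $y_i$ to zero with probability $u_iv_i$ and otherwise leaves it unchanged. Hence $\rho=1-u_rv_r$.
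\end{proof}

\subsection{Proof of Theorem \ref{thm:obl}}

The matrix $Y$ in Lemma \ref{lem:crit} depends on the singular vectors in an unknown way. We therefore work with the trace of a product of noise matrices, which is invariant under similarity, and average its square over the singular vectors.

A standard complex Gaussian matrix is $G=(G_{\rm re}+\mathrm iG_{\rm im})/\sqrt2$, where $G_{\rm re}$ and $G_{\rm im}$ are independent real standard Gaussian matrices. A uniform isometry is a matrix of leading columns of a Haar unitary matrix.

\begin{lemma}\label{lem:comp}
Let $\varphi$ be a homogeneous polynomial of degree $d$ in the entries of a matrix in $\C^{\nu\times N}$, not involving their conjugates, with $N\le\nu$. Let $G$ be standard complex Gaussian and let $O$ be a uniform isometry, both of size $\nu\times N$. Then
\[
\E|\varphi(G)|^2\le\E\|G\|_2^{2d}\cdot\E|\varphi(O)|^2 .
\]
\end{lemma}

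\begin{proof}
The matrix $G$ has the law of $O\diag(\zeta)\Omega$, where $\zeta$ lists its singular values, $\Omega$ is Haar unitary, and $O,\zeta,\Omega$ are independent. Write $\varphi(O\diag(z)\Omega)=\sum_{|\beta|=d}c_\beta(O,\Omega)z^\beta$. Multiplying the columns of $O$ by arbitrary phases preserves its law, so the $c_\beta$ are orthogonal in $L^2$. Therefore
\[
\E|\varphi(G)|^2=\sum_\beta\E|c_\beta|^2\,\E[\zeta^{2\beta}]\le\E\|G\|_2^{2d}\sum_\beta\E|c_\beta|^2 .
\]
The last sum equals $\E|\varphi(O\Omega)|^2=\E|\varphi(O)|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obl}]
We may assume that the supremum is less than $1$. Fix $q<1$ larger than it. Then $q>\rho_0$, and $1-q\le4/\kappa$ by Lemma \ref{lem:scalar}(a). It remains to show that $1-q\le Cps\lambda_r/r$.

By rescaling $A$ and $Q$ we may assume $\|A\|_F=1$, so that $\Sigma^2=\Lambda$. We use only matrices supported on the leading $r\times r$ block. For these, only the leading $r\times r$ blocks of $P$ and $Q$ enter \eqref{Z}. So we may assume $m=n=r$, with $U$ and $V$ arbitrary orthogonal matrices. Put
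\[
k=\lceil\log r\rceil,\qquad \ell=2\max\{p,s\},\qquad \nu=\lfloor r/2\rfloor .
\]
If $c$ is small enough, the hypothesis implies $\nu\ge64$, $k\ge2$ and $8k\ell\le\nu$.

\emph{Step 1: an upper bound for a trace.}
Let $(P_j,Q_j)$, $j\in[k]$, be independent samples. Let $D_1,\dots,D_k$ be diagonal matrices whose diagonals are centered Gaussian vectors with covariance $\Sigma K\Sigma$, independent of each other and of the samples. The matrix $K$ does not depend on $U$ or $V$. Define
\[
L_j=(V^\top P_jV\,\Sigma\,U^\top Q_jU-\Sigma)D_j,\qquad f=\Tr(L_1\cdots L_k).
\]
Fix $U,V$. For symmetric $X$ we have $\E[D_jXD_j]=\Sigma(K\circ X)\Sigma$, and hence $\E[L_jXL_j^\top]=\Phi(K\circ X)$. With $Y$ from Lemma \ref{lem:crit}, it follows that
\begin{equation}\label{upper}
\E f^2\le r\,\E\|Y^{-1/2}L_1\cdots L_kY^{1/2}\|_F^2\le r^2 .
\end{equation}
From now on $U$ and $V$ are independent Haar orthogonal matrices, independent of everything else. The bound \eqref{upper} still holds. We bound $\E f^2$ from below.

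\emph{Step 2: every sample has a large new part.}
Changing the sign of the first column of $V$ and subtracting shows that the matrices $V\Sigma U^\top$ span all rank-one matrices. So obliviousness gives $\E[PBQ]=B$ for every $B$, that is, $\E[P\otimes Q]=I\otimes I$. For fixed orthogonal projectors $\Pi,\Pi'$ we obtain
\[
\E[\Tr(\Pi P\Pi)\Tr(\Pi'Q\Pi')]=\Tr\Pi\,\Tr\Pi'.
\]
Since $P$ and $Q$ have ranks at most $s$ and $p$, this implies
\begin{equation}\label{new}
\E\big[\|\Pi P\Pi\|_F^2\,\|\Pi'Q\Pi'\|_F^2\big]\ge\frac{(\Tr\Pi\,\Tr\Pi')^2}{ps}.
\end{equation}

By the Gram--Schmidt process, with padding if needed, choose $F=[F_1,\dots,F_k]\in\R^{r\times k\ell}$ with orthonormal columns as follows. The $r\times\ell$ block $F_j$ depends only on $P_1,\dots,P_j$, and the range of $[F_1,\dots,F_j]$ contains the ranges of $P_j$ and $P_j^\top$. Then $P_j=F\tilde P_jF^\top$, where $\tilde P_j=F^\top P_jF$ vanishes outside its first $j$ block rows and block columns. Let $P_j^\circ$ be its $(j,j)$ block. Define $F'$, $\tilde Q_j$ and $Q_j^\circ$ from the $Q_j$ in the same way.

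Let $\Pi_j$ be the projector onto the orthogonal complement of the range of $[F_1,\dots,F_{j-1}]$. It depends only on earlier samples, $\Tr\Pi_j\ge\nu$, and $\|P_j^\circ\|_F=\|\Pi_jP_j\Pi_j\|_F$. The same holds for $Q_j^\circ$. Applying \eqref{new} conditionally for $j=k,k-1,\dots,1$ gives
\begin{equation}\label{prod}
\E\,\Theta\ge\Big(\frac{\nu^4}{ps}\Big)^k,\qquad\text{where}\quad \Theta=\prod_{j=1}^k\|P_j^\circ\|_F^2\|Q_j^\circ\|_F^2 .
\end{equation}
In Steps 3--6 we condition on all the samples $(P_j,Q_j)$.

\emph{Step 3: the top Fourier coefficient.}
Let $\Xi\in\C^{r\times\nu}$ have columns $(e_{2a-1}+\mathrm ie_{2a})/\sqrt2$, $a\in[\nu]$. Then $\Xi^*\Xi=I$ and $\Xi^\top\Xi=0$. Let $\Pi_0=e_re_r^\top$ if $r$ is odd, and $\Pi_0=0$ otherwise. For a unitary $\Omega\in\C^{\nu\times\nu}$, the matrix
\[
J_\Omega=\Xi\Omega\Xi^*+\bar\Xi\bar\Omega\Xi^\top+\Pi_0
\]
is real and orthogonal. For $|z|=1$, replace $V^\top$ by $J_{zI}V^\top$ and $U^\top$ by $J_{\bar zI}U^\top$. This preserves the law of $f$ and turns $f$ into a Laurent polynomial in $z$.

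Put $H=\Xi^*V^\top F$ and $H'=\Xi^\top U^\top F'$. The terms of highest degree in $J_{zI}V^\top F$ and $J_{\bar zI}U^\top F'$ are $z\,\Xi H$ and $z\,\bar\Xi H'$. So the coefficient of $z^{4k}$ in $f$ is
\[
\psi(H,H')=\Tr\prod_{j=1}^k\big(H\tilde P_jH^\top\,\hat\Sigma\,H'\tilde Q_j(H')^\top\hat D_j\big).
\]
Here $\hat\Sigma=\Xi^\top\Sigma\bar\Xi$ and $\hat D_j=\Xi^*D_j\Xi$ are real diagonal matrices. Their $a$-th entries are the averages of the entries $2a-1$ and $2a$ of $\Sigma$ and $D_j$. Parseval's identity gives
\begin{equation}\label{pars}
\E f^2\ge\E|\psi(H,H')|^2 .
\end{equation}

\emph{Step 4: comparison with Gaussian matrices.}
Since $\Xi^*J_\Omega=\Omega\Xi^*$, the law of $H$ is invariant under left multiplication by unitary matrices. So in the QR factorization $H=OR$, the factor $O$ is a uniform isometry independent of the upper triangular factor $R$. In the same way $H'=O'R'$, independently of $H$.

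The matrix $V^\top F$ has the law of $G_0(G_0^\top G_0)^{-1/2}$, where $G_0$ is a real standard Gaussian $r\times k\ell$ matrix. The matrix $\Xi^*G_0$ is standard complex Gaussian. For any standard complex Gaussian $\nu\times k\ell$ matrix $G$ we have
\[
Gx=\frac1{\sqrt2}\,[G_{\rm re},G_{\rm im}]\begin{pmatrix}x\\ \mathrm ix\end{pmatrix}.
\]
So its singular values lie between the extreme singular values of a real Gaussian $\nu\times2k\ell$ matrix. We draw two conclusions from Lemma \ref{lem:known}(iv).

First, with probability at least $1/2$, all singular values of $\Xi^*G_0$ are at least $\sqrt\nu/4$ and $\|G_0\|_2\le3\sqrt r$. Hence the event
\[
\mathcal E=\{\|R^{-1}\|_2\le21\ \text{ and }\ \|(R')^{-1}\|_2\le21\}
\]
has probability at least $1/4$. Second, integrating the tail bound and using $k\le\nu$ gives $\E\|G\|_2^{4k}\le(C_1\nu)^{2k}$ for an absolute constant $C_1$.

Fix $R,R'$ in $\mathcal E$. The polynomial $\psi$ is homogeneous of degree $2k$ in each argument. Applying Lemma \ref{lem:comp} to each argument in turn gives
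\begin{equation}\label{comp}
\E|\psi(OR,O'R')|^2\ge(C_1\nu)^{-4k}\,\E|\psi(GR,G'R')|^2,
\end{equation}
where $G=[G_1,\dots,G_k]$ and $G'=[G'_1,\dots,G'_k]$ are independent standard complex Gaussian matrices with $\nu\times\ell$ blocks.

\emph{Step 5: decoupling the factors.}
Since $R$ is upper triangular, $R\tilde P_jR^\top$ vanishes outside its first $j$ block rows and block columns. Its $(j,j)$ block is $\hat P_j=R_{jj}P_j^\circ R_{jj}^\top$. Define $\hat Q_j$ similarly. As $R_{jj}^{-1}$ is a block of $R^{-1}$,
\begin{equation}\label{hat}
\|\hat P_j\|_F^2\|\hat Q_j\|_F^2\ge21^{-8}\|P_j^\circ\|_F^2\|Q_j^\circ\|_F^2 .
\end{equation}

Split $\psi(GR,G'R')$ according to its degrees in the $2k$ blocks $G_j,G'_j$. Parts with different degrees are orthogonal in $L^2$, because each block may be multiplied by a phase. Consider the part of degree exactly two in every block. The block $G_k$ occurs only in the $k$-th factor, so that factor must contribute $G_k\hat P_kG_k^\top$. Then $G_{k-1}$ can come only from the factor $k-1$, and so on. The same applies to $G'$. Therefore
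\begin{equation}\label{dec}
\E|\psi(GR,G'R')|^2\ge\E|\Tr(W_1\hat D_1\cdots W_k\hat D_k)|^2,
\end{equation}
where the matrices $W_j=G_j\hat P_jG_j^\top\hat\Sigma\,G'_j\hat Q_j(G'_j)^\top$ are independent.

\emph{Step 6: a Gaussian computation.}
We may assume $\Theta>0$. Fix $j$ and omit it from the notation. Write $\hat\sigma_a$ for the diagonal entries of $\hat\Sigma$, and $I_{ab}$ for the entries of the identity matrix. By Wick's formula, $B=G\hat PG^\top$ satisfies
\[
\E[B_{ab}\overline{B_{a'b'}}]=\|\hat P\|_F^2\,(I_{aa'}I_{bb'}+\gamma I_{ab'}I_{ba'}),\qquad
\gamma=\frac{\sum_{u,v}\hat P_{uv}\overline{\hat P_{vu}}}{\|\hat P\|_F^2}\in[-1,1].
\]
The same holds for $\hat Q$ with some $\gamma'\in[-1,1]$. Multiplying the two formulas gives
\[
\frac{\E[W_{ab}\overline{W_{a'b'}}]}{\|\hat P\|_F^2\|\hat Q\|_F^2}
=I_{aa'}I_{bb'}\big(\|\hat\Sigma\|_F^2+\gamma\hat\sigma_a^2+\gamma'\hat\sigma_b^2\big)+\gamma\gamma'\hat\sigma_a\hat\sigma_{a'}I_{ab}I_{a'b'} .
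\]
In particular, each off-diagonal entry of $W$ is orthogonal to every other entry.

We have $\|\hat\Sigma\|_F^2\ge\frac14\sum_{i\le2\nu}\lambda_i\ge\frac18$. Since the $\hat\sigma_a$ are nonincreasing, $\hat\sigma_a^2\le\|\hat\Sigma\|_F^2/4$ for $a>\nu/2$. Thus
\[
\E|W_{ab}|^2\ge\|\hat P\|_F^2\|\hat Q\|_F^2/16\qquad\text{for distinct }a,b>\nu/2 .
\]
Next, the covariance $\Sigma K\Sigma$ has positive entries and diagonal $g_i(q)/\lambda_i$, by Lemma \ref{lem:kernel}. So Lemma \ref{lem:scalar}(a) gives $\E[\hat D_{aa}^2]\ge(1-q)/(8\lambda_r)$ for every $a$.

Now expand
\[
\Tr(W_1\hat D_1\cdots W_k\hat D_k)=\sum_{a_1,\dots,a_k}\ \prod_{j=1}^k(W_j)_{a_{j-1}a_j}(\hat D_j)_{a_ja_j},\qquad a_0=a_k .
\]
A term with $a_{j-1}\ne a_j$ for all $j$ is orthogonal to every other term. At least $(\nu/2-2)^k\ge(\nu/4)^k$ such terms have all indices larger than $\nu/2$. Keeping only these and using \eqref{hat}, we get
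\begin{equation}\label{walk}
\E|\Tr(W_1\hat D_1\cdots W_k\hat D_k)|^2\ge\Big(\frac{\nu(1-q)}{512\cdot21^8\,\lambda_r}\Big)^k\,\Theta .
\end{equation}

\emph{Step 7: conclusion.}
Combine \eqref{pars}, \eqref{comp}, \eqref{dec} and \eqref{walk} with $\mathbb P(\mathcal E)\ge1/4$. Then average over the samples, using \eqref{prod}. Together with \eqref{upper} this gives
\[
r^2\ge\frac14\Big(\frac{\nu(1-q)}{C_2\,ps\,\lambda_r}\Big)^k,\qquad C_2=512\cdot21^8\,C_1^4 .
\]
Since $(4r^2)^{1/k}\le4e^2$ and $\nu\ge r/3$, we obtain $1-q\le12e^2C_2\,ps\lambda_r/r$. Letting $q$ decrease to the supremum completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
For every matrix in $\mathcal O(A)$ we have $Z_T=GG^\top/s$ and $Z_S=\Lambda^{1/2}G'(G')^\top\Lambda^{1/2}/p$. Here $G\in\R^{r\times s}$ and $G'\in\R^{r\times p}$ are independent standard Gaussian matrices. Let $X\succeq0$. Lemma \ref{lem:known}(v), together with the inequality $M\preceq\Tr(M)I$ for $M\succeq0$, gives
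\[
\E[Z_TXZ_T]\preceq X+\frac2s\Tr(X)I,\qquad \E[Z_SXZ_S]\preceq\Lambda X\Lambda+\frac2p\Tr(\Lambda X)\Lambda .
\]
Composing these bounds and using $\Tr\Lambda=1$, we find
\[
\Phi(X)\preceq\frac2p\Tr(\Lambda X)\Lambda+\Big(\frac2s\Tr(\Lambda^2X)+\frac4{ps}\Tr(\Lambda X)\Big)I .
\]

Let $q=1-\theta$, $\varepsilon=8\theta/\lambda_r$, $Y=I+s\Lambda$ and $X=K\circ Y$. By Lemma \ref{lem:scalar}(b), $q>\rho_0$ and $\lambda_iK_{ii}\le\varepsilon$. Hence
\[
\Tr(\Lambda X)\le\varepsilon(r+s)\le2\varepsilon r,\qquad \Tr(\Lambda^2X)\le\varepsilon(1+s\Tr\Lambda^2).
\]
The hypothesis says that $\Tr\Lambda^2\le r/(ps)$, and $p\le r$ gives $1/s\le r/(ps)$. Therefore
\[
\Phi(K\circ Y)\preceq\frac{\varepsilon r}{ps}\,(4s\Lambda+12I)\preceq\frac{96\,\theta r}{ps\lambda_r}\,Y\prec Y,
\]
because $\theta\le ps\lambda_r/(100r)$. Lemma \ref{lem:crit} gives $\rho\le1-\theta$.
\end{proof}

\end{document}
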